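# A short proof of the characterization of sequential consistency under vacuous belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang characterized the certainty equivalence operators for vacuous belief, on finite sets of outcomes in $[0,1]$, that satisfy Unanimity, Range, Monotonicity, Continuity and Sequential consistency. Each returns the median of the worst outcome, the best outcome and a constant. A short, self-contained proof of this theorem is given. The formula is derived from one application of the intermediate value theorem and one chain of equalities, and the converse from the associativity of intersection. The derivation never uses Monotonicity, which therefore follows from the other four properties.

## 1 INTRODUCTION

An agent who knows the possible outcomes of an act, but nothing about their likelihood, must still assign the act a value. Arrow and Hurwicz [1], and later Nehring and Puppe [10], gave conditions under which only the worst and the best outcomes matter. Many ways of combining these two numbers remain open.

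Most of them fail in decision trees, where the value found by folding back should equal the value found directly. Giang [6, Theorem 3] showed that this requirement, together with four basic properties, leaves only one family of rules. The agent has an anchor $a\in[0,1]$ and values an act at the point nearest to $a$ between its worst and best outcomes. Giang's proof passes to a functional equation in two variables, treats three regions separately, and reaches a contradiction by locating a jump at an infimum. Closely related theorems on aggregation functions go back to Fung and Fu [5].

The proof in this paper adds the predicted value $m$ to the act as an extra outcome. This changes nothing, because $m$ lies between the extremes. Folding back then lets $m$ absorb the other outcomes one at a time. The only result used without proof is the intermediate value theorem.

Sections 2 and 3 recall the setting of [6], Section 4 contains the proof, and Section 5 compares it with earlier arguments.

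## 2 VACUOUS BELIEF

State spaces are finite and nonempty. A *plausibility measure* $\Delta$ on $\Omega$ maps events monotonically into a partially ordered scale, sending $\emptyset$ to the bottom and $\Omega$ to the top. *Vacuous* beliefs give one fixed value to all other events.

Two operations occur in a decision tree. For a partition $\mathcal H$ of $\Omega$, the *restriction* $\Delta^{\mathcal H}$ retains the values of $\Delta$ on unions of cells. It is vacuous when $\Delta$ is, since a nonempty proper union of cells is a nonempty proper event. *Conditioning* on a nonempty event $H$ gives a plausibility $\Delta_H$ on $H$. The model of [6] assumes that this operation also preserves vacuity. Thus a tree with vacuous belief at its root has vacuous belief at every node.

## 3 CERTAINTY EQUIVALENCE UNDER IGNORANCE

Let $\mathcal U=[0,1]$, and let $\mathcal F(\mathcal U)$ be the family of its finite nonempty subsets. An *act* is a map $f:\Omega\to\mathcal U$. As in [6], its certainty equivalence (*ce*) under vacuous belief is a function of its set of outcomes $f(\Omega)$. A *ce operator for vacuous belief* is therefore a map
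$$\mathcal E:\mathcal F(\mathcal U)\to\mathcal U,$$
denoted $\mathcal E_V$ in [6]. Braces are omitted when outcomes are listed. For example, $\mathcal E(x,y,z)$ means $\mathcal E(\{x,y,z\})$, so order and repetition are irrelevant.

The four basic properties are the following.

**Unanimity** $\mathcal E(x)=x$ for every $x\in\mathcal U$.

**Range** $\mathcal E(A)=\mathcal E(\min A,\max A)$ for every $A\in\mathcal F(\mathcal U)$.

**Monotonicity** $\mathcal E(x,y)\ge\mathcal E(x',y')$ whenever $x\ge x'$ and $y\ge y'$.

**Continuity** For every $x\in\mathcal U$, the function $t\mapsto\mathcal E(x,t)$ is continuous on $\mathcal U$.

## 4 SEQUENTIAL CONSISTENCY WITH VACUOUS BELIEF

Since every node of the tree carries a vacuous belief, the folding-back condition of [6, Definition 6] reads as follows.

**Definition 1** *$\mathcal E$ satisfies* Sequential consistency *if, for every act $f$ and every partition $\{H_1,\dots,H_k\}$ of its state space $\Omega$,*
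$$\mathcal E(f(\Omega))=\mathcal E\big(\mathcal E(f(H_1)),\dots,\mathcal E(f(H_k))\big).$$

Any sets $A_1,\dots,A_k\in\mathcal F(\mathcal U)$, overlapping or not, arise as the sets $f(H_i)$: take $H_i=\{i\}\times A_i$ and $f(i,x)=x$. So the definition says exactly that
$$\mathcal E(A_1\cup\dots\cup A_k)=\mathcal E\big(\mathcal E(A_1),\dots,\mathcal E(A_k)\big).\tag{1}$$

The main result is Giang's theorem, with one hypothesis removed from the direction that derives the formula.

**Theorem 1** *A ce operator $\mathcal E:\mathcal F(\mathcal U)\to\mathcal U$ satisfies Unanimity, Range, Monotonicity, Continuity and Sequential consistency iff there is $a\in[0,1]$ such that, for all $A\in\mathcal F(\mathcal U)$,*
$$\mathcal E(A)=\begin{cases}\max A&\text{if }\max A\le a,\\ a&\text{if }\min A\le a\le\max A,\\ \min A&\text{if }\min A\ge a.\end{cases}\tag{2}$$
*The "only if" part holds without Monotonicity.*

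The right side of (2) is the point of $[\min A,\max A]$ nearest to $a$. It lies between $a$ and every point of that interval. Here and below, "between" includes the endpoints and allows them in either order.

**Proof:** ($\Leftarrow$) Formula (2) can be written as $\max\{\min A,\min\{a,\max A\}\}$, which shows the four basic properties. Let $I(x)$ be the closed interval between $a$ and $x$. It determines $x$. Each line of (2) says that
$$I(\mathcal E(A))=\bigcap_{x\in A}I(x).$$
Hence $I$ sends both sides of (1) to the same interval $\bigcap_i\bigcap_{x\in A_i}I(x)$, and (1) holds.

($\Rightarrow$) By (1) and Unanimity,
$$\mathcal E(x,\mathcal E(y,z))=\mathcal E(x,y,z).\tag{3}$$
Put $a=\mathcal E(0,1)$. The continuous function $t\mapsto\mathcal E(x,t)$ equals $x$ at $t=x$. At $t=a$ it equals $\mathcal E(x,0,1)=a$, by (3) and Range. So every $m$ between $a$ and $x$ has the form $\mathcal E(x,t)$, and (3) gives
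$$\mathcal E(x,m)=\mathcal E(x,x,t)=m.\tag{4}$$
Now let $x=\min A$ and $y=\max A$, and let $m$ be the point of $[x,y]$ nearest to $a$. It lies between $a$ and $x$, and also between $a$ and $y$. By Range, then (3), then (4) twice,
$$\mathcal E(A)=\mathcal E(x,y,m)=\mathcal E(x,\mathcal E(y,m))=\mathcal E(x,m)=m.\qquad∎$$

**Corollary 1** *For a ce operator on $\mathcal F(\mathcal U)$, Unanimity, Range, Continuity and Sequential consistency together imply Monotonicity.*

The derivation of (2) uses Sequential consistency only through (3). This is the instance with three states, one of which is split off from the other two.

Giang also states a two-variable version [6, Theorem 2], in which monotonicity is retained but consistency is required only for acts with two outcomes. It is not needed for Theorem 1, but the same argument proves it.

**Theorem 2** *Let $\gamma$ map $\{(x,y):0\le x\le y\le1\}$ into $[0,1]$. Then $\gamma$ is continuous and nondecreasing in each argument and satisfies*
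$$\gamma(x,x)=x,\qquad \gamma(x,y)=\gamma(x,\gamma(x,y))=\gamma(\gamma(x,y),y)\tag{5}$$
*iff there is $a\in[0,1]$ such that $\gamma(x,y)$ is always the point of $[x,y]$ nearest to $a$.*

**Proof:** ($\Leftarrow$) Apply Theorem 1 and (3) to $\gamma(x,y)=\mathcal E(x,y)$, with $\mathcal E$ given by (2).

($\Rightarrow$) Extend $\gamma$ symmetrically to $[0,1]^2$. It remains continuous and nondecreasing in each argument, and (5) gives $\gamma(x,\gamma(x,t))=\gamma(x,t)$ for all $x,t$. With $a=\gamma(0,1)$,
$$a=\gamma(0,a)\le\gamma(x,a)\le\gamma(1,a)=a.$$
Thus $\gamma(x,\cdot)$ takes the values $x$ and $a$. So it takes, and therefore fixes, every value between them. For $x\le y$ and the point $m\in[x,y]$ nearest to $a$, it follows that
$$m=\gamma(x,m)\le\gamma(x,y)\le\gamma(m,y)=m.\qquad∎$$

## 5 DISCUSSION

Formula (2) has a long history. Fung and Fu [5] characterized the continuous, nondecreasing, symmetric, idempotent and associative operations on an interval; they are the medians with a constant. Fodor [4] removed symmetry, and Marichal [8] weakened idempotency (see the survey [9, §4.4]). Couceiro and Marichal [2, Corollary 20] showed that the nondecreasing continuous functions on a cube that are unchanged when an argument is replaced by the function value are exactly the lattice polynomials. Theorem 2 is a special case of their result. In decision theory, Nehring and Puppe [10] obtained the corresponding ranking from a strong independence axiom, and Giang later developed the rule as $\tau$-anchor utility [7]. For [4, 5, 7, 8, 10] I rely on secondary accounts and recollection rather than the full texts.

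The observation behind (4) is standard in this literature and is not claimed as new: a continuous idempotent map of an interval fixes everything between two of its values. It already gives a shorter proof than the one in [6], and that proof is the appropriate benchmark. One passes to $\gamma$ and shows that $\gamma(0,a)=\gamma(a,1)=a$. One then applies the observation to each of the edge functions $\gamma(0,\cdot)$ and $\gamma(\cdot,1)$. Finally, monotonicity bounds $\gamma(x,y)$ from both sides in each of the regions $y\le a$, $x\le a\le y$ and $a\le x$.

What the proof of Theorem 1 adds is the insertion of $m$ as a third outcome. One chain of equalities then replaces the auxiliary function, the two edges, the three regions and all the inequalities between values of $\gamma$. In the other direction, the intervals $I(x)$ handle all partitions at once, whereas [6] checks a two-variable identity by cases and only sketches its relation to Sequential consistency. I have not found this argument, or Corollary 1, in earlier work.

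Corollary 1 depends on Range, which in the language of semilattices is the convex-ideal property of Devillet and Teheux [3]. Monotonicity cannot simply be deleted from the theorem of Fung and Fu, as the last example below shows. Each example violates the named property and satisfies the other three hypotheses of Corollary 1. So none of the four can be dropped from the derivation of (2).

- **Unanimity.** Take $\mathcal E\equiv0$.
- **Continuity.** Take $\mathcal E(A)=1$ if $1\in A$, and $\mathcal E(A)=\min A$ otherwise. Then $\mathcal E(0,t)$ jumps at $t=1$.
- **Sequential consistency.** Take $\mathcal E(A)=(\min A+\max A)/2$. Then $\mathcal E(0,\mathcal E(0,1))\ne\mathcal E(0,1)$.
- **Range.** Rescale the outcomes to $[-1,1]$. Let $|\mathcal E(A)|=\min_{x\in A}|x|$, with $\mathcal E(A)<0$ exactly when all outcomes are negative. Both the absolute value and the sign test are preserved by folding back. The function $\mathcal E(x,\cdot)$ is continuous because it changes sign only where it vanishes. However, $\mathcal E(-1,1)=1$ while $\mathcal E(-1,0,1)=\mathcal E(0,1)=0$, so both Range and Monotonicity fail.

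## 6 CONCLUSION

For finite sets of outcomes in $[0,1]$, Giang's characterization rests on two facts. By Continuity and folding back, a value between the anchor and an outcome absorbs that outcome. By Range, the point nearest the anchor between an act's extremes can be added to the act without changing its value. That point absorbs both extremes, so it is the certainty equivalence.
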